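\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb,dsfont,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{note}{Note}[section]
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Rem}{\mathrm{Rem}}
\newcommand{\LC}{\mathrm{LC}}
\newcommand{\one}{\mathds{1}}

\title{Sharp limits of uniform inference for integrated quantiles under pairwise and triplewise independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent
\textbf{Abstract.}
We determine how accurately the curve $p\mapsto\int_p^1F^{-1}(u)\dd u$ can be estimated from $n$ observations that are only known to be pairwise, or triplewise, independent with common cdf $F$. Over populations with variance at most $\sigma^2$, the minimax expected uniform error is asymptotic to $\sigma\log\log n/(\pi\sqrt n)$. For estimating an arbitrary cdf, it is asymptotic to $\log n/(2\pi\sqrt n)$. The lower bounds apply to all estimators, the empirical estimators attain them, and both logarithms disappear under fourwise independence. For a fixed population with finite variance, we give a necessary and sufficient condition for the empirical curve to be uniformly $\sqrt n$-consistent along every stationary triplewise independent series. Finiteness of $\E\big(X^2(\log\log(3+|X|))^2\big)$ suffices, and no weight of smaller order does. We also find the exact worst-case asymptotics of the expected supremum of the Vervaat remainder when the population has a continuous positive pdf on a compact interval.
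}

\section{Introduction}

Tail-values-at-risk and Lorenz curves are built from integrals of the quantile function $F^{-1}$ of a cumulative distribution function (cdf) $F$. Gribkova, Wang and Zitikis (2025) developed an inference theory for these integrals that is not tied to a sampling design. For any approximating cdf $F_n$, it starts from the identity
\begin{equation}\label{identity}
\int_p^1\big(F_n^{-1}(u)-F^{-1}(u)\big)\dd u
=\int_{F^{-1}(p)}^\infty\big(F(x)-F_n(x)\big)\dd x-\Rem(p;F,F_n),
\end{equation}
whose non-negative remainder
\begin{equation}\label{rem}
\Rem(p;F,F_n)=\int_{F_n^{-1}(p)}^{F^{-1}(p)}\big(F_n(x)-p\big)\dd x
\end{equation}
is the general Vervaat process. The design then enters through a linear statistic and through their condition (3.22), which at the usual rate reads
\begin{equation}\label{ks}
\sqrt n\,D_n=O_{\PP}(1),\qquad D_n:=\sup_{x\in\R}|F_n(x)-F(x)|.
\end{equation}
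This condition holds under simple random sampling (SRS), that is, for iid observations. It also holds under various weak-dependence assumptions (Berkes et al., 2009; Dedecker et al., 2013).

Since the main term in \eqref{identity} is linear, one may hope that any design which estimates all means as well as SRS does will do equally well for integrated quantiles. Pairwise independent samples are the natural test, because every sample mean then has exactly its SRS variance. At a single level $p$, the linearization does survive (Note~\ref{note-fixed}). Confidence bands and comparisons of Lorenz curves, however, require control of
\[
\Delta_n:=\sup_{0<p<1}\bigg|\int_p^1\big(F_n^{-1}(u)-F^{-1}(u)\big)\dd u\bigg|.
\]
We show that here the hope fails, and we find the exact loss. The following table gives the leading terms of the worst-case expectations.
\begin{center}
\small\renewcommand{\arraystretch}{2}
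\begin{tabular}{llcc}
\hline\hline
Quantity & Populations & Pairwise or triplewise & SRS\\
\hline
$\sqrt n\,D_n$ & all & $\dfrac{\log n}{2\pi}$ & $O(1)$\\
$\sqrt n\,\Delta_n$ & variance at most $\sigma^2$ & $\dfrac{\sigma\log\log n}{\pi}$ & $O(1)$\\
$n\sup_p\Rem$ & continuous pdf $>0$ on $[x_-,x_+]$ & $\dfrac{(x_+-x_-)\log^2n}{8\pi^2}$ & $O(1)$\\[2mm]
\hline
\end{tabular}
\end{center}
The first two rows are also minimax risks, so no modification of the empirical estimators can remove the logarithms or lower the constants.

Limited independence has a long history. Pairwise independence preserves the strong law (Etemadi, 1981) but not the central limit theorem (Janson, 1988; Bradley, 1989), and no fixed degree of independence preserves the latter (Bradley and Pruss, 2009). The work closest to ours is that of Narayanan (2022). He constructed triplewise independent random walks whose expected maximum has order $\sqrt n\log n$, whereas fourwise independence gives $\sqrt n$. The order $\log n$ for the statistic $D_n$, and the threshold between three and four, are therefore to be expected. Our contributions are the constants, the lower bounds for arbitrary estimators, and the results on integrated quantiles. For iid counterparts, we refer to Dvoretzky et al.\ (1956) on the minimax property of the empirical cdf, and to Goldie (1977) and Cs\"org\H{o} et al.\ (1986) on Lorenz processes.

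\begin{note}
The logarithms originate in the Rademacher--Menshov theory of orthogonal series (Kashin and Saakyan, 1989). The factor $1/\pi$ is that of triangular truncation of matrices. We use the square-root factorization of Bennett (1977) for upper bounds, and a circulant of the kind studied by Mathias (1993) for lower bounds. The further task is to turn an orthogonal system into the error of an actual sample, whose cell counts must be non-negative integers and whose triples must be exactly independent. Monotonicity of cdf's makes scales below $n^{-1/2}$ irrelevant, and our construction reaches that scale. This explains why $D_n$ has the constant $1/(2\pi)$.
\end{note}

\section{An overview}

Throughout, $X\sim F$, logarithms are natural, $\|\cdot\|_2$ is the $L^2$-norm of a random variable, and $C$ is a constant that may change from line to line. We write
\[
\nu_n(g)=\sqrt n\int g\,\dd(F_n-F).
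\]
Our main upper bounds hold for every random cdf $F_n$ that satisfies the following condition.
\begin{itemize}
\item[(D)] Whenever $\E g^2(X)<\infty$, the integral $\nu_n(g)$ exists almost surely and $\E\,\nu_n(g)^2\le\Var\,g(X)$.
\end{itemize}
The condition holds for empirical cdf's under pairwise independence, sampling without replacement, and proportionally stratified sampling.

Our lower bounds use designs that are much closer to SRS. We call $X_1,\dots,X_n$ a \emph{$k$-wise independent sample from $F$} if any $k$ of the observations are iid with cdf $F$, and we denote the set of laws of such samples by $\mathcal S_{n,k}(F)$. For a curve $\Psi_F$ and a class $\mathcal F$ of cdf's, the minimax risk is
\begin{equation}\label{risk}
R_{n,k}=\inf_{\widehat\Psi}\ \sup_{F\in\mathcal F}\ \sup_{\PP\in\mathcal S_{n,k}(F)}\E\,\|\widehat\Psi-\Psi_F\|_\infty ,
\end{equation}
where $\widehat\Psi$ runs over all estimators based on $X_1,\dots,X_n$. The statistician thus knows $k$ but not the joint law of the sample.

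Section~\ref{s-design} contains the construction on which all lower bounds rest. Sections~\ref{s-cdf} and~\ref{s-upper} determine risk~\eqref{risk} for the cdf and for integrated quantiles. The least favourable samples there change with $n$, and so in Section~\ref{s-series} we turn to one population and one stationary series. Section~\ref{s-rem} treats the remainder term, and Section~\ref{s-end} concludes. Longer proofs are in Appendix~\ref{app}.

\begin{note}\label{note-fixed}
With $x_p=F^{-1}(p)$, monotonicity of $F_n$ in \eqref{rem} gives the elementary bound
\[
\Rem(p;F,F_n)\le|F_n^{-1}(p)-x_p|\,\max\big\{|(F_n-F)(x_p)|,\ |(F_n-F)(x_p-)|\big\}.
\]
Under (D), the maximum is $O_\PP(n^{-1/2})$, and the first factor is $o_\PP(1)$ if $F^{-1}$ is continuous at $p$. Hence the remainder at such a level is negligible even when \eqref{ks} fails.
\end{note}

\section{Samples with a prescribed error}\label{s-design}

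The next theorem says that a symmetric error can be planted in a triplewise independent sample, provided that its covariance is slightly below that of SRS and it is small relative to the expected cell counts. For a probability vector $\theta$ and $g\in\R^L$, let $\Var_\theta(g)=\sum_l\theta_l(g_l-\theta\cdot g)^2$.

\begin{theorem}\label{t-design}
Let $P=\sum_{l=1}^L\theta_lP_l$ be a mixture of probability measures on a measurable space. Put $\kappa=n\min_l\theta_l$, and let $\eta\in(0,1]$ satisfy $\eta\kappa\ge16L$. Let $Z$ be a random vector in $\R^L$ with the same law as $-Z$, such that $\sum_lZ_l=0$, $|Z_l|\le n\theta_l/4$ for all $l$, and
\begin{equation}\label{cov}
\E(g\cdot Z)^2\le\Big(1-n^{-1/3}-\frac2\kappa\Big)\,n\Var_\theta(g)\quad\text{for all }g\in\R^L.
\end{equation}
Then, from $Z$ and independent randomness, one can construct an exchangeable triplewise independent sample $X_1,\dots,X_n$ from $P$ with the following properties.
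\begin{enumerate}
\item[\rm(1)] For $g\in L^2(P)$, the statistic $\nu_n(g)=n^{-1/2}\sum_i\big(g(X_i)-\int g\,\dd P\big)$ satisfies
\[
\E\big(\nu_n(g)\mid Z\big)=\frac1{\sqrt n}\sum_{l=1}^LZ_l\int g\,\dd P_l,
\qquad \Var\big(\nu_n(g)\mid Z\big)\le2\Var_P(g).
\]
\item[\rm(2)] The conditional law of the sample given $Z$ is at least $(1-\eta)\,\mathsf Q(n\theta+Z,\cdot)$, where the Markov kernel $\mathsf Q$ depends only on $n$ and $P_1,\dots,P_L$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{a-design}. Property (1) defeats the empirical estimators. Property (2) defeats all the others: with probability $1-\eta$, the data reveal only the sum $n\theta+Z$, so that the planted error can be mistaken for a feature of the population.

\section{The distribution function}\label{s-cdf}

Let $R^{\mathrm{cdf}}_{n,k}$ be risk~\eqref{risk} for $\Psi_F=F$ and the class of all cdf's. The constants in the following theorem are absolute, and its proof is in Appendix~\ref{a-main}.

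\begin{theorem}\label{t-cdf}
\leavevmode
\begin{enumerate}
\item[\rm(1)] Under condition {\rm(D)}, we have $\|\sqrt n\,D_n\|_2\le(2\pi)^{-1}\log n+4$.
\item[\rm(2)] For every continuous $F$ and all large $n$, there is an exchangeable triplewise independent sample from $F$ with $\E\big(\sqrt n\,D_n\big)\ge(2\pi)^{-1}\log n-C$.
\item[\rm(3)] For $k=2$ and $k=3$,
\[
\sqrt n\,R^{\mathrm{cdf}}_{n,k}=\frac{\log n}{2\pi}+O(\log\log n).
\]
\item[\rm(4)] Every fourwise independent sample satisfies $\E\big(\sqrt n\,D_n\big)\le C$.
\end{enumerate}
\end{theorem}

Thus, when verifying condition~\eqref{ks}, SRS can be relaxed to fourwise independence but not to triplewise independence. The lower bound in part (3) uses only populations on $[0,1]$ whose probability density functions (pdf's) lie between $1-1/\log n$ and $1+1/\log n$.

\section{The upper-layer integral}\label{s-upper}

Let $R^{\mathrm{upper}}_{n,k}(\sigma)$ be risk~\eqref{risk} for $\Psi_F(p)=\int_p^1F^{-1}(u)\dd u$ and the class of cdf's with variance at most $\sigma^2$, where $\sigma>0$. Integration removes the fine oscillations responsible for Theorem~\ref{t-cdf}. There remain, however, of the order of $\log n$ dyadic layers of the tail between $\sigma$ and $\sigma\sqrt n$, and their errors can accumulate. The next theorem, also proved in Appendix~\ref{a-main}, measures this effect.

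\begin{theorem}\label{t-upper}
\leavevmode
\begin{enumerate}
\item[\rm(1)] If $\Var X\le\sigma^2$, $n\ge3$, and condition {\rm(D)} holds, then
\[
\|\sqrt n\,\Delta_n\|_2\le\sigma\Big(\frac{\log\log n}{\pi}+C\Big).
\]
\item[\rm(2)] For $k=2$ and $k=3$,
\[
\sqrt n\,R^{\mathrm{upper}}_{n,k}(\sigma)=\sigma\Big(\frac{\log\log n}{\pi}+O(1)\Big)\quad\text{when }n\to\infty .
\]
This remains true if the populations are restricted to be non-negative with a given mean $\mu>0$.
\item[\rm(3)] If $\Var X\le\sigma^2$, then every fourwise independent sample satisfies $\E\big(\sqrt n\,\Delta_n\big)\le C\sigma$.
\end{enumerate}
\end{theorem}

\begin{corollary}[lower-layer integral and Lorenz curve]
Let $k\in\{2,3\}$. The expansion in Theorem~\ref{t-upper}(2) also holds for the curve $p\mapsto\int_0^pF^{-1}(u)\dd u$. With $c$ in place of $\sigma$, it holds for the Lorenz curve $\LC(p)=\mu^{-1}\int_0^pF^{-1}(u)\dd u$ over non-negative populations with mean $\mu>0$ and coefficient of variation at most $c>0$.
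\end{corollary}

\begin{proof}
When the mean is known, each curve is a fixed affine function of the upper-layer integral. The lower bounds therefore follow from Theorem~\ref{t-upper}(2) with $\mu=1$. For the upper bounds, let $\mu_n$ be the sample mean, so that $\|\mu_n-\mu\|_2^2=\Var X/n$. The uniform error of the empirical lower-layer integral is at most $\Delta_n+|\mu_n-\mu|$. The empirical Lorenz curve, defined as $p$ when $\mu_n=0$, takes values in $[0,1]$, and so its error is at most $(\Delta_n+|\mu_n-\mu|)/\mu$. Theorem~\ref{t-upper}(1) completes the proof.
\end{proof}

\section{Stationary time series}\label{s-series}

We now fix a population with finite variance, and ask whether it is safe from the loss just described. For $k\ge0$, define the layer moments
\[
w_k^+=\E\big(X^2\one\{2^k<X\le2^{k+1}\}\big),\qquad
w_k^-=\E\big(X^2\one\{-2^{k+1}<X\le-2^k\}\big).
\]
We call a non-negative sequence $(w_k)$ \emph{admissible} if $\sum_k\sqrt{w_k}\,\phi_k$ converges almost surely for every orthonormal sequence $(\phi_k)$ of random variables.

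\begin{note}\label{note-os}
Paszkiewicz (2010) characterized admissible sequences by a majorizing-measure condition. We need only the following classical facts (see Kashin and Saakyan, 1989).
\begin{enumerate}
\item[(i)] If $\sum_kw_k\log^2(k+2)<\infty$, then $(w_k)$ is admissible (Rademacher and Menshov). For non-increasing sequences, this condition is also necessary (Tandori, 1957).
\item[(ii)] If $W_k\ge1$ is non-decreasing and $W_k=o(\log^2k)$, then there is a non-admissible sequence with $\sum_kw_kW_k<\infty$ (Menshov).
\item[(iii)] If $(w_k)$ is admissible, then $\|\max_{j\le m}|Y_0+\dots+Y_j|\,\|_2$ is bounded uniformly over all $m$ and all orthogonal $Y_0,\dots,Y_m$ with $\E Y_k^2=w_k$ (Tandori, 1964).
\end{enumerate}
\end{note}

\begin{theorem}\label{t-series}
Let $\E X^2<\infty$.
\begin{enumerate}
\item[\rm(1)] If $(w_k^+)$ and $(w_k^-)$ are both admissible, then $\|\sqrt n\,\Delta_n\|_2$ is bounded uniformly over all $n$ and all $F_n$ that satisfy condition {\rm(D)}.
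\item[\rm(2)] Otherwise, there is a strictly stationary triplewise independent series with marginal cdf $F$ for which $\sqrt n\,\Delta_n\to\infty$ in probability along a subsequence.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{a-series}.

\begin{corollary}[moment condition]
If $\E\big(X^2(\log\log(3+|X|))^2\big)<\infty$, then $\sqrt n\,\Delta_n=O_\PP(1)$ under condition {\rm(D)}. Conversely, let $\psi\ge1$ be any function with $\psi(x)=o((\log\log x)^2)$ when $x\to\infty$. Then there is a non-negative strictly stationary triplewise independent series with $\E\big(X^2\psi(X)\big)<\infty$ for which $\sqrt n\,\Delta_n$ is not bounded in probability.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{t-series}(1) and Note~\ref{note-os}(i). For the second, apply Note~\ref{note-os}(ii) with $W_k=\max_{j\le k}\psi(2^{j+1})$, and rescale the resulting sequence to have sum $1$. Put mass $4^{-k-1}w_k$ at $2^{k+1}$ for each $k$, and the remaining mass at $0$. Then $w_k^+=w_k$, and Theorem~\ref{t-series}(2) applies.
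\end{proof}

\begin{example}
Let $\PP(X=2^{k+1})=4^{-k}/(k\log^\beta k)$ for $k\ge3$, where $\beta>0$, and let $X=0$ otherwise. The variance is finite exactly when $\beta>1$, and then $\sqrt n\,\Delta_n=O_\PP(1)$ under SRS or fourwise independence. Among these populations, the same conclusion holds for all stationary triplewise independent series if and only if $\beta>3$, by Note~\ref{note-os}(i). The direct bound $\E(\sqrt n\,\Delta_n)\le\int\sqrt{F(1-F)}\,\dd x$ is infinite for every $\beta$.
\end{example}

\begin{note}
Condition~\eqref{ks} can also fail along a single stationary triplewise independent series, for any given continuous $F$. To see this, apply Lemma~\ref{l-series} below to the indicators of adjacent intervals whose probabilities form a non-admissible sequence.
\end{note}

\section{The remainder term}\label{s-rem}

Under SRS from the uniform distribution, $n\,\Rem(\cdot\,;F,F_n)$ converges weakly to half of a squared Brownian bridge (Vervaat, 1972). The next theorem, proved in Appendix~\ref{a-rem}, gives the worst case under condition (D). It depends on the population only through the length of the support.

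\begin{theorem}\label{t-rem}
Let $F$ be supported on a compact interval $[x_-,x_+]$ and have a continuous, strictly positive pdf there. If every $F_n$ satisfies condition {\rm(D)}, then
\[
\limsup_{n\to\infty}\frac{n}{\log^2n}\,\E\Big(\sup_{0<p<1}\Rem(p;F,F_n)\Big)\le\frac{x_+-x_-}{8\pi^2}.
\]
For the triplewise independent samples constructed for Theorem~\ref{t-cdf}(2), the limit exists and equals the right-hand side.
\end{theorem}

\section{Conclusion}\label{s-end}

A design that matches SRS for every mean need not match it for the curve of integrated quantiles. Under a variance bound, pairwise and triplewise independence cost a factor asymptotic to $\pi^{-1}\log\log n$, which no estimator avoids. For the cdf, the factor is $(2\pi)^{-1}\log n$. The samples that attain these constants are chosen separately for each $n$. Our stationary examples give divergence along a subsequence only, and we claim neither a rate nor ergodicity for them.

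\appendix
\section{Technicalities}\label{app}

\subsection{Auxiliary lemmas}

The first two lemmas are known in substance (Bennett, 1977; Billingsley, 1968; Ogryczak and Ruszczy\'nski, 2002). We include their short proofs.

\begin{lemma}\label{l-max}
Let $h_1,\dots,h_m\in L^2(F)$ have disjoint supports. Put $w_k=\E h_k^2(X)$ and $S^*=\max_{j\le m}|\nu_n(h_1+\dots+h_j)|$. Under condition {\rm(D)},
\begin{equation}\label{rm}
\|S^*\|_2\le\Big(2+\frac{\log m}{\pi}\Big)\Big(\sum_kw_k\Big)^{1/2}.
\end{equation}
For a fourwise independent sample,
\begin{equation}\label{four}
\E S^*\le C\Big(\sum_kv_k\Big)^{1/2},\qquad v_k:=w_k+\big(\E h_k^4(X)/n\big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $c_j=\binom{2j}{j}4^{-j}$ be the Taylor coefficients of $(1-x)^{-1/2}$. Then $\sum_{i=0}^jc_ic_{j-i}=1$ for all $j$. Also $c_j^2\le1/(\pi j)$ for $j\ge1$, so that $B:=\sum_{j<m}c_j^2\le2+\pi^{-1}\log m$. With $T_i=\nu_n(\sum_{k\le i}c_{i-k}h_k)$, we have $\nu_n(h_1+\dots+h_j)=\sum_{i\le j}c_{j-i}T_i$. The Cauchy--Schwarz inequality and (D) give
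\[
\E(S^*)^2\le B\sum_i\E T_i^2\le B\sum_i\sum_{k\le i}c_{i-k}^2w_k\le B^2\sum_kw_k .
\]

Under fourwise independence, the function $h=h_i+\dots+h_j$ satisfies
\[
\E\,\nu_n(h)^4\le3\big(\E h^2(X)\big)^2+16\,\E h^4(X)/n\le16(v_i+\dots+v_j)^2 .
\]
By Billingsley (1968, Theorem~12.2), such bounds for all $i\le j$ imply $\PP(S^*\ge t)\le Ct^{-4}(\sum_kv_k)^2$ for all $t>0$. Integration yields \eqref{four}.
\end{proof}

\begin{lemma}\label{l-dual}
For cdf's $F$ and $G$ with finite means,
\[
\sup_{0<p<1}\bigg|\int_p^1(G^{-1}-F^{-1})\dd u\bigg|=\sup_{x\in\R}\bigg|\int(y-x)^+\,\dd(G-F)(y)\bigg| .
\]
\end{lemma}

\begin{proof}
Since $\E(X-x)^+=\int_0^1(F^{-1}(u)-x)^+\dd u$, we have
\[
\int_p^1F^{-1}\dd u=\min_x\big\{(1-p)x+\E(X-x)^+\big\},\quad
\E(X-x)^+=\sup_p\Big\{\int_p^1F^{-1}\dd u-(1-p)x\Big\}.
\]
The same holds for $G$, and neither transformation increases uniform distances.
\end{proof}

Next, put $\mathcal X=\{\pm2^k:k=0,1,\dots\}$ and
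\[
\alpha_n=\sqrt n(F_n-F),\qquad H_n(x)=\nu_n\big(y\mapsto(y-x)^+\big),\qquad M_n(x)=\nu_n\big(y\mapsto y\one\{y>x\}\big).
\]
By Lemma~\ref{l-dual}, $\sqrt n\,\Delta_n=\sup_x|H_n(x)|$.

\begin{lemma}\label{l-layers}
Assume {\rm(D)} and $\E X^2<\infty$. There is a random variable $\Theta$ with $\|\Theta\|_2\le1+4\|X\|_2$ such that, for every $T\in\{1,2,4,\dots\}\cup\{\infty\}$,
\[
\Big|\sup_{|x|\le T}|H_n(x)|-\sup_{x\in\mathcal X,\,|x|\le T}|M_n(x)|\Big|\le\Theta .
\]
\end{lemma}

\begin{proof}
We have $H_n(x)=-\int_x^\infty\alpha_n(t)\dd t=M_n(x)+x\alpha_n(x)$. Let $\Theta_0=\int_{-1}^1|\alpha_n|\dd t$ and, for $x\in\mathcal X$,
\[
\Theta_x=|x\alpha_n(x)|+\bigg|\int_x^{2x}|\alpha_n(t)|\dd t\bigg| .
\]
Then $|H_n(t)-M_n(x)|\le\Theta_x$ for $t$ between $x$ and $2x$, and $|H_n(t)-M_n(1)|\le\Theta_0+\Theta_1$ for $|t|\le1$. Hence $\Theta=\Theta_0+\sup_{x\in\mathcal X}\Theta_x$ satisfies the displayed inequality of the lemma. By (D), $\E\alpha_n^2(t)\le\min\{1/4,\PP(|X|\ge|t|)\}$. Therefore $\|\Theta_0\|_2\le1$ and
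\[
\sum_{x\in\mathcal X}\E\Theta_x^2\le8\sum_{k\ge0}4^k\PP(|X|\ge2^k)\le16\,\E X^2 .\qedhere
\]
\end{proof}

The error that we shall plant is a logarithmic spike at a random location. For an integer $K\ge2$ and $j\in\mathbb Z$, define
\[
s(j)=\frac1K\sum_{k=1}^{K-1}\frac{e^{2\pi\mathrm ijk/K}}{2\sin(\pi k/K)},\qquad d(j)=s(j)-s(j-1),\qquad\gamma_j=s(0)-s(j).
\]
The function $s$ is real, even and $K$-periodic, and it sums to zero over a period. In particular,
\begin{equation}\label{partial}
\sum_{l=1}^jd(l-j)=\gamma_j=-\sum_{l=j+1}^Kd(l-j),\qquad1\le j\le K.
\end{equation}

\begin{lemma}\label{l-spike}
For $g\in\R^K$ with arithmetic mean $\bar g$,
\begin{equation}\label{iso}
\sum_{j=1}^K\Big(\sum_{l=1}^Kd(l-j)g_l\Big)^2=\sum_{l=1}^K(g_l-\bar g)^2 .
\end{equation}
Moreover, $|d(j)|\le1$, $\sum_{j=1}^K|d(j)|\le C\log K$, $0\le\gamma_j\le C\log(2+|j|)$, and
\begin{equation}\label{height}
\frac1K\sum_{j=1}^K\gamma_j=s(0)\ge\frac1\pi\log\frac K2,\qquad\frac1K\sum_{j=1}^Ks(j)^2\le1 .
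\end{equation}
\end{lemma}

\begin{proof}
A direct calculation gives
\[
d(j)=\frac1K\sum_{k=1}^{K-1}\mathrm i\,e^{-\pi\mathrm ik/K}e^{2\pi\mathrm ijk/K}=-\frac1K\cot\frac{\pi(2j-1)}{2K}.
\]
By the first expression, the circulant matrix $(d(l-j))$ annihilates constants and has all its other eigenvalues on the unit circle. This proves \eqref{iso}. By the second, $|d(j)|=|d(1-j)|\le2/(\pi(2j-1))$ for $1\le j\le(K+1)/2$, which yields the upper bounds on $d$ and $\gamma_j$. Positivity of the Fourier coefficients of $s$ gives $\gamma_j\ge0$. From $\sin x\le x$, we obtain $s(0)\ge\pi^{-1}\sum_{1\le k<K/2}k^{-1}\ge\pi^{-1}\log(K/2)$. Finally, Parseval's identity and $\sin x\ge2x/\pi$ on $[0,\pi/2]$ bound the mean square of $s$ by $2\sum_{k\ge1}(4k)^{-2}\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{t-design}}\label{a-design}

We shall construct a vector $N$ of cell counts whose moments up to order three are those of the multinomial law with parameters $n$ and $\theta$. The passage from moments of counts to $k$-wise independence is standard (e.g., Benjamini et al., 2012), and the rounding rule is a form of dithering (Gray and Stockham, 1993).

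\emph{Step 1: rounding.} Write a real number as $x=k+t$ with $k\in\mathbb Z$ and $0\le t<1$. Round it to $k-1$, $k$, $k+1$ or $k+2$ with the respective probabilities
\[
\frac{(1-t)^3}6,\qquad\frac{3t^3-6t^2+4}6,\qquad\frac{-3t^3+3t^2+3t+1}6,\qquad\frac{t^3}6 .
\]
The first three moments of the result about $k$ are $t$, $t^2+1/3$ and $t^3+t$. Hence, whatever $x$ is, the rounding error has mean $0$, variance $1/3$ and third moment $0$, and its modulus is at most $2$.

For $y\in\R^L$ with coordinate sum $n$, round the partial sums $y_1+\dots+y_l$, $l<L$, independently, keep the total $n$, and take differences. This produces an integer vector $[y]$ with sum $n$ and $|[y]_l-y_l|\le4$. For every $g\in\R^L$, the variable $g\cdot([y]-y)$ has zero first and third moments. Its variance does not depend on $y$ and equals
\begin{equation}\label{lambda}
g^\top\Lambda g:=\frac13\sum_{l<L}(g_l-g_{l+1})^2\le\frac43\sum_l(g_l-\theta\cdot g)^2\le\frac2\kappa\,n\Var_\theta(g).
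\end{equation}

\emph{Step 2: matching moments.} Let $\Sigma=\mathrm{diag}(\theta)-\theta\theta^\top$ and
\[
\Gamma=n\Sigma-\Cov(Z)-\eta^{1/3}n^{2/3}\Sigma-\Lambda .
\]
By \eqref{cov} and \eqref{lambda}, this matrix is positive semi-definite. It annihilates constant vectors, and $\Gamma_{ll}\le n\theta_l$. Independently of each other and of $Z$, take a Bernoulli variable $\xi$ with mean $\eta$, an index $I$ with law $\theta$, and a vector $\zeta$ of $L$ independent fair signs. With $e_l$ denoting the unit vectors, define
\[
V=\eta^{-1/2}\Gamma^{1/2}\zeta,\qquad W=(n/\eta)^{1/3}(e_I-\theta),\qquad N=\big[\,n\theta+Z+\xi(V+W)\,\big].
\]
Both $V$ and $W$ have coordinate sum zero, so $N$ is well defined. From $\eta\kappa\ge16L$, we obtain
\[
|V_l|\le\sqrt{Ln\theta_l/\eta}\le\frac{n\theta_l}4,\qquad
W_l\ge-\Big(\frac{n^2}{16}\Big)^{1/3}\theta_l\ge-\frac{n\theta_l}4,\qquad4\le\frac{n\theta_l}4 .
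\]
Together with $|Z_l|\le n\theta_l/4$, these bounds show that $N_l\ge0$.

Fix $g\in\R^L$. The variable $g\cdot(N-n\theta)$ has mean zero, and its variance is $n\Var_\theta(g)$ by the choice of $\Gamma$. Rounding does not change its third moment, by Step~1. Since $Z$ and $V$ are symmetric, that moment equals
\[
\eta\,\E(g\cdot W)^3=n\sum_l\theta_l(g_l-\theta\cdot g)^3 .
\]
These are the multinomial values. By polarization, every polynomial in $N$ of degree at most three has its multinomial expectation.

\emph{Step 3: the sample.} Arrange $N_l$ copies of each label $l$ in a uniformly random order. Given $N$, the probability that three distinct positions carry specified labels is a cubic polynomial in $N$. Its expectation is thus the same as for multinomial counts, for which the labels are iid. So the labels are triplewise independent with law $\theta$. Replace each label $l$, independently, by a draw from $P_l$. The result is an exchangeable triplewise independent sample from $P$.

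We have $\E(N\mid Z)=n\theta+Z$ and $\Cov(N\mid Z)=n\Sigma-\Cov(Z)$. The first identity gives the conditional mean in (1). With $\bar g_l=\int g\,\dd P_l$, the conditional variance is at most
\[
\Var_\theta(\bar g)+\sum_l(\theta_l+Z_l/n)\Var_{P_l}(g)\le2\Var_P(g).
\]
Finally, let $\mathsf Q(y,\cdot)$ be the law obtained by rounding $y$, shuffling the labels and drawing the observations. The event $\{\xi=0\}$ gives (2). \qed

\subsection{A lower bound for arbitrary estimators}

The following lemma combines Theorem~\ref{t-design} with the classical device of a nearly translation-invariant prior.

\begin{lemma}\label{l-minimax}
Let $P_1,\dots,P_L$ be probability measures, $\theta^0$ a probability vector, and $n^{-1/3}\le\eta\le1/8$. Let $z_1,\dots,z_K\in\R^L$ have zero coordinate sums. Suppose that, for all $g$ and $l$,
\begin{equation}\label{abc}
\frac1K\sum_j(g\cdot z_j)^2\le n\Var_{\theta^0}(g),\qquad
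\sum_j|z_{j,l}|\le\eta^2n\theta^0_l,\qquad\eta n\theta^0_l\ge32L .
\end{equation}
Let $\mathcal T$ consist of those $\theta\in\theta^0+\mathrm{span}(z_1,\dots,z_K)$ for which $|\theta_l-\theta_l^0|\le\eta\theta_l^0$ for all $l$. Let $\Psi_\theta$, $\theta\in\mathcal T$, be curves and $\delta_1,\dots,\delta_K\ge0$ numbers such that
\[
\|\Psi_\theta-\Psi_{\theta'}\|_\infty\ge c\,\delta_j\quad\text{whenever }\theta-\theta'=cz_j/n\text{ with }c>0 .
\]
Then, for every estimator $\widehat\Psi$, there are $\theta\in\mathcal T$ and a triplewise independent sample of size $n$ from $\sum_l\theta_lP_l$ such that
\[
\E\|\widehat\Psi-\Psi_\theta\|_\infty\ge(1-5\eta)\,\frac1K\sum_{j=1}^K\delta_j .
\]
\end{lemma}

\begin{proof}
Put $\lambda=1-2\eta$, $r=\lfloor1/\eta\rfloor$ and $\mathcal A=\{-r,\dots,r\}^K$. For $a\in\mathbb Z^K$, let $\theta^a=\theta^0+\lambda\sum_ja_jz_j/n$. By \eqref{abc}, we have $\theta^a\in\mathcal T$ when $a\in\mathcal A$. Let $Z=\varepsilon\lambda z_J$, where $\varepsilon$ is a fair sign and $J$ is independent of it and uniform on $\{1,\dots,K\}$.

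Theorem~\ref{t-design} applies to $\theta^a$ and $Z$ for every $a\in\mathcal A$. Indeed, $\eta\kappa\ge16L$ and $|Z_l|\le n\theta_l^a/4$ follow from \eqref{abc}. Since $\Var_{\theta^a}\ge(1-\eta)\Var_{\theta^0}$, we also have $\E(g\cdot Z)^2\le(1-2\eta)n\Var_{\theta^a}(g)$, while $n^{-1/3}+2/\kappa\le2\eta$.

Write $Q_b=\mathsf Q(n\theta^b,\cdot)$. Because $n\theta^a+Z=n\theta^{a+\varepsilon e_J}$, the law $\PP_a$ of the resulting sample satisfies
\[
\PP_a\ge\frac{1-\eta}{2K}\sum_{j=1}^K\big(Q_{a+e_j}+Q_{a-e_j}\big).
\]
Sum the risks over $a\in\mathcal A$, substitute $b=a\pm e_j$, and keep only those $b\in\mathcal A$ with $|b_j|<r$. This gives
\[
\sum_{a\in\mathcal A}\E_a\|\widehat\Psi-\Psi_{\theta^a}\|_\infty
\ge\frac{1-\eta}{2K}\sum_{j=1}^K\ \sum_{\substack{b\in\mathcal A\\|b_j|<r}}
\int\Big(\|\widehat\Psi-\Psi_{\theta^{b-e_j}}\|_\infty+\|\widehat\Psi-\Psi_{\theta^{b+e_j}}\|_\infty\Big)\dd Q_b .
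\]
By the triangle inequality, each integrand is at least $2\lambda\delta_j$. The retained points form a fraction $(2r-1)/(2r+1)\ge1-2\eta$ of $\mathcal A$. The average risk is therefore at least $(1-\eta)(1-2\eta)^2K^{-1}\sum_j\delta_j$, and the lemma follows.
\end{proof}

\subsection{Proofs of Theorems~\ref{t-cdf} and~\ref{t-upper}}\label{a-main}

\begin{proof}[Proof of Theorem~\ref{t-cdf}]
\emph{Parts (1) and (4).} Let $K=\lceil\sqrt n\,\rceil$. The points $F^{-1}(j/K)$, $0<j<K$, and the open intervals of their complement split $\R$ into $m\le2K$ cells. Each open cell has probability at most $1/K$. Let $h_1,\dots,h_m$ be the indicators of the cells from left to right. By monotonicity of $F_n$ and $F$, we have $\sqrt n\,D_n\le S^*+1$. Part (1) follows from \eqref{rm} and $m\le4\sqrt n$. Part (4) follows from \eqref{four}, because $\sum_kv_k\le1+\sqrt{m/n}\le3$.

\emph{Part (2).} Let $K=L=\lfloor\sqrt n/4\rfloor$, $\theta_l=1/K$ and $\eta=1$. Let $P_l$ be the law of $F^{-1}(U)$ with $U$ uniform on $((l-1)/K,l/K)$. With an independent fair sign $\varepsilon$ and uniform index $J$, set
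\begin{equation}\label{planted}
Z_l=\varepsilon\lambda\sqrt n\,d(l-J),\qquad\lambda=(1-n^{-1/3}-2K/n)^{1/2}.
\end{equation}
Then $\kappa=n/K\ge16K$ and $|Z_l|\le\sqrt n\le n/(4K)$, and \eqref{cov} follows from \eqref{iso}. Take the sample given by Theorem~\ref{t-design}. Since $F$ is continuous, property (1) of that theorem shows that
\begin{equation}\label{profile}
\E\big(\varepsilon\,\alpha_n(F^{-1}(u))\mid\varepsilon,J\big)=\lambda\big(s(j-J)-s(J)\big)\quad\text{at }u=j/K,
\end{equation}
and that this conditional mean is linear in $u$ between the grid points. Choosing $j=J$ and using \eqref{height}, we get $\E(\sqrt n\,D_n)\ge\lambda s(0)\ge(2\pi)^{-1}\log n-C$.

\emph{Part (3).} We have $R^{\mathrm{cdf}}_{n,3}\le R^{\mathrm{cdf}}_{n,2}$, and part (1) bounds the latter from above. For the lower bound, let $K=L=\lfloor\sqrt n/\log^4n\rfloor$, let $P_l$ be uniform on $((l-1)/K,l/K)$, and set
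\[
\theta^0_l=1/K,\qquad\eta=1/\log n,\qquad z_{j,l}=\sqrt n\,d(l-j).
\]
The first condition in \eqref{abc} is \eqref{iso}. For large $n$, the second holds because $\sum_j|z_{j,l}|\le C\sqrt n\log n$ and $\eta^2n/K\ge\sqrt n\log^2n$, and the third because $\eta n/K^2\to\infty$. Evaluating the cdf's at $j/K$ and using \eqref{partial}, we may take $\delta_j=\gamma_j/\sqrt n$. Lemma~\ref{l-minimax} and \eqref{height} give
\[
\sqrt n\,R_{n,3}^{\mathrm{cdf}}\ge\Big(1-\frac5{\log n}\Big)\frac1\pi\log\frac K2\ge\frac{\log n}{2\pi}-\frac4\pi\log\log n-C .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-upper}]
\emph{Parts (1) and (3).} After an affine change of variable, we may assume $\E X=0$ and $\sigma=1$. Let $T$ be the power of $2$ in $[\sqrt n,2\sqrt n)$. By Chebyshev's inequality, $\int_T^\infty(1-F)\dd x$ and $\int_{-\infty}^{-T}F\dd x$ are at most $n^{-1/2}$. Since $0\le F_n\le1$, it follows that
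\begin{align*}
-1\le H_n(x)&\le H_n(T)+1&&\text{for }x>T,\\
H_n(-\infty)-1\le H_n(x)&\le H_n(-T)+1&&\text{for }x<-T.
\end{align*}
Here $H_n(-\infty)=\nu_n(y\mapsto y)$ has $L^2$-norm at most $1$. By Lemma~\ref{l-layers}, therefore,
\[
\sqrt n\,\Delta_n\le\max_{x\in\mathcal X,\,|x|\le T}|M_n(x)|+\Theta',\qquad\|\Theta'\|_2\le7 .
\]
The points of $\mathcal X\cap[-T,T]$ split $(-T,\infty)$ into $m\le\log_2n+4$ intervals $A_1=(T,\infty),A_2,\dots,A_m$, listed from right to left. The maximum above is $S^*$ for the functions $h_k(y)=y\one\{y\in A_k\}$, and $\sum_kw_k\le1$. Thus \eqref{rm} gives part (1).

For part (3), use $\|\nu_n(h_1)\|_2\le1$ and apply \eqref{four} to $h_2,\dots,h_m$. We have $(\E h_k^4(X))^{1/2}\le\sup_{y\in A_k}|y|$, and these suprema sum to at most $CT$. Hence $\sum_{k\ge2}v_k\le C$.

\emph{Part (2).} In view of part (1), only the lower bound for $k=3$ is needed. Let $K=\lfloor\frac14\log_2n\rfloor$ and $\eta=1/K$. We use $L=K+1$ point masses, located at $x_0=0$ and $x_l=2^l$ for $1\le l\le K$. For $1\le j,l\le K$, set
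\[
\theta_l^0=\frac{4^{-l}}K,\qquad\theta_0^0=1-\sum_{l\ge1}\theta_l^0,\qquad
z_{j,l}=\sqrt{n\theta_0^0}\;2^{-l}d(l-j),\qquad z_{j,0}=-\sum_{l\ge1}z_{j,l}.
\]
Note that $\theta_0^0\ge1-1/K$. Applying \eqref{iso} to the vector with coordinates $2^{-l}(g_l-g_0)$, we find
\[
\frac1K\sum_j(g\cdot z_j)^2\le n\sum_{l\ge1}\theta_0^0\theta_l^0(g_l-g_0)^2\le n\Var_{\theta^0}(g).
\]
Let $n$ be large, and recall that $2^K\le n^{1/4}$. For $l\ge1$, we then have $\sum_j|z_{j,l}|\le K2^{-l}\sqrt n\le\eta^2n\theta_l^0$. Summing over $l\ge1$ gives the same condition for $l=0$. Also $\eta n\theta_l^0\ge\sqrt n/K^2\ge32L$. Hence \eqref{abc} holds.

By \eqref{partial} and $|d|\le1$,
\[
\Big|\sum_l(x_l-2^j)^+z_{j,l}\Big|=\sqrt{n\theta_0^0}\;\Big|\sum_{l>j}(1-2^{j-l})d(l-j)\Big|\ge\sqrt{n\theta_0^0}\,(\gamma_j-1).
\]
Lemma~\ref{l-dual} thus allows us to take $\delta_j=(\theta_0^0/n)^{1/2}(\gamma_j-1)^+$. By Lemma~\ref{l-minimax} and \eqref{height}, every estimator has, for some $\theta\in\mathcal T$ and some triplewise independent sample, risk at least
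\[
\frac1{\sqrt n}\Big(1-\frac CK\Big)\Big(\frac1\pi\log\frac K2-1\Big)\ge\frac1{\sqrt n}\Big(\frac{\log\log n}\pi-C\Big).
\]

The populations indexed by $\mathcal T$ are non-negative and have second moment at most $1+\eta$. Since $\sum_lx_lz_{j,l}=0$, they share one mean, which is at most $1/K$. Multiply the points $x_l$ by $\sigma/\sqrt{1+\eta}$. For large $n$, a common shift to the right then makes the mean equal to $\mu$. This completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{t-series}}\label{a-series}

Constants in this subsection may depend on $F$ and on the functions $h_k$. The idea of reaching stationarity by iterating a block construction comes from Bradley (1989) and Bradley and Pruss (2009).

\begin{lemma}\label{l-series}
Let $h_0,h_1,\dots$ be bounded functions with disjoint supports, and write $h_{ij}=h_i+\dots+h_j$. Suppose that the sequence $w_k=\E h_k^2(X)$ is summable but not admissible. Then there is a strictly stationary triplewise independent series with marginal cdf $F$ for which $\sup_{i\le j}|\nu_n(h_{ij})|\to\infty$ in probability along a subsequence.
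\end{lemma}

\begin{proof}
Choose $k_0$ so that the set $A$ on which all $h_k$, $k\ge k_0$, vanish has probability $q\ge1/2$.

\emph{Step 1: a large orthogonal sum.} Fix $t\ge8$. We claim that there are a finite interval $B$ of integers $k\ge k_0$ and a bounded symmetric random vector $\phi=(\phi_k)_{k\in B}$ such that $\E(a\cdot\phi)^2\le\sum_ka_k^2$ for all $a$, and
\begin{equation}\label{large}
\PP\Big(\max_{i\le j\text{ in }B}\Big|\sum_{k=i}^j\sqrt{w_k}\,\phi_k\Big|>t\Big)>1-\frac1t .
\end{equation}
Indeed, some orthonormal sequence makes the series diverge with positive probability. Hence there are $\delta\in(0,1)$ and infinitely many disjoint finite intervals beyond $k_0$, on each of which the corresponding maximum exceeds $\delta$ with probability at least $\delta$. Use independent copies of the sequence on different intervals. Multiply each copy by its own independent factor, equal to $\pm t/\delta$ with probability $\delta^2/(2t^2)$ each and to $0$ otherwise. Orthonormality is preserved, and the intervals now produce maxima above $t$ independently, each with probability at least $\delta^3/t^2$. Keep sufficiently many intervals and put $\phi_k=0$ between them. Finally, replace the whole vector by $0$ when its norm exceeds a sufficiently large constant.

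Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(F)$, and define the bounded random function
\[
\Xi=\frac12\sum_{k\in B,\,w_k>0}\frac{\phi_k}{\sqrt{w_k}}\Big(h_k-\frac{\E h_k(X)}q\,\one_A\Big).
\]
With $g_A=\E(g(X)\mid X\in A)$, we have $\langle\Xi,g\rangle=\frac12\sum_k\phi_kw_k^{-1/2}\langle h_k,g-g_A\rangle$. Hence $\langle\Xi,1\rangle=0$ and $\langle\Xi,h_k\rangle=\frac12\sqrt{w_k}\phi_k$ for $k\in B$. By Bessel's inequality,
\begin{equation}\label{xi}
\E\langle\Xi,g\rangle^2\le\frac14\,\E(g(X)-g_A)^2\le\frac{\Var\,g(X)}{4q}\le\frac12\Var\,g(X).
\end{equation}

\emph{Step 2: from a block to a longer block.} Let $P$ be the law on $\R^m$ of any triplewise independent sample from $F$, which we call a block. The map
\[
g\mapsto\tilde g,\qquad\tilde g(x_1,\dots,x_m)=m^{-1/2}\sum_{i=1}^m\big(g(x_i)-\E g(X)\big),
\]
preserves covariances. Projecting onto its range and using \eqref{xi}, we get $\E\big(\int\tilde\Xi G\,\dd P\big)^2\le\frac12\Var_P(G)$ for every $G\in L^2(P)$.

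Partition $\R^m$ into finitely many cells of positive probability. Choose them so fine that, for all $i\le j$ in $B$ and all values of $\phi$, replacing $\tilde h_{ij}$ by its cell averages changes $\int\tilde\Xi\tilde h_{ij}\dd P$ by at most $1$. Let $P_l$ be $P$ conditioned on the $l$th cell, and let $Z_l$ be $\sqrt M$ times the $P$-integral of $\tilde\Xi$ over that cell. For large $M$, Theorem~\ref{t-design} applies with sample size $M$ and $\eta=1$. It produces $M$ triplewise independent blocks, whose concatenation is a triplewise independent sample from $F$ of size $Mm$.

Given $\phi$, the statistic $\nu_{Mm}(h_{ij})$ has mean within $1$ of $\frac12\sum_{k=i}^j\sqrt{w_k}\phi_k$, and variance at most $2\sum_kw_k$. Apply Chebyshev's inequality at the pair $(i,j)$ that attains the maximum in \eqref{large}. We obtain
\begin{equation}\label{block}
\PP\Big(\max_{i\le j\text{ in }B}|\nu_{Mm}(h_{ij})|\ge t/4\Big)\ge1-C/t ,
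\end{equation}
where $C$ depends only on $\sum_kw_k$.

\emph{Step 3: stationarity.} Start from a block of length $1$ and iterate Step~2, using $t=8r$ at level $r=1,2,\dots$. Denote the resulting lengths by $m_r$ and the intervals by $B_r$. Let $\mathbb M_R$ be the law of a two-sided concatenation of iid level-$R$ blocks, shifted by an independent uniform element of $\{1,\dots,m_R\}$. This law is stationary and triplewise independent, with marginal cdf $F$. By induction, for each $r\le R$, its level-$r$ blocks are triplewise independent given the shift.

Condition on the shift. The window $\{1,\dots,2m_r\}$ contains a complete level-$r$ block. Its other $m_r$ observations lie in at most two further blocks, and so they are jointly independent of the complete one. Choose the pair $(i,j)$ that attains the maximum in \eqref{block} for the complete block. The centred sum of $h_{ij}$ over the other observations then has conditional variance at most $m_r\sum_kw_k$. Consequently,
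\begin{equation}\label{window}
\mathbb M_R\Big(\max_{i\le j\text{ in }B_r}|\nu_{2m_r}(h_{ij})|\ge r\Big)\ge1-C/r\qquad\text{for all }R\ge r .
\end{equation}

The laws $\mathbb M_R$ on $\R^{\mathbb Z}$ are tight. Any weak limit point is stationary and triplewise independent, with marginal cdf $F$. Since the marginal is fixed, we may approximate each $h_k$ in $L^1(F)$ by bounded continuous functions, uniformly in $R$. The law of the maximum in \eqref{window} therefore converges along the same subsequence. By the portmanteau theorem, \eqref{window} holds for the limit law and every $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-series}]
Let $h_k^\pm(y)$ be $y$ times the indicator appearing in $w_k^\pm$. Up to sign, the variables $\nu_n(h_k^\pm)$ are the increments of $M_n$ along the positive and negative halves of $\mathcal X$.

For part (1), by Lemma~\ref{l-layers} and $\|M_n(\pm1)\|_2\le\|X\|_2$, it suffices to bound the maximal partial sums of these increments in $L^2$. Fix a sign and $m$, and put $Y_k=\nu_n(h_k^\pm)$ for $k\le m$. By (D), the matrix $\mathrm{diag}(w_k^\pm)-(\E Y_jY_k)$ is positive semi-definite. Add to $(Y_k)$ an independent centred Gaussian vector with this covariance. The sum has orthogonal coordinates with second moments $w_k^\pm$, and by Jensen's inequality the $L^2$-norm of the maximal partial sum has not decreased. Note~\ref{note-os}(iii) and monotone convergence in $m$ give the required bound.

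For part (2), apply Lemma~\ref{l-series} to $(h_k^+)$ or $(h_k^-)$, whichever has non-admissible moments. By Lemma~\ref{l-layers}, $\sup_{i\le j}|\nu_n(h_{ij})|\le2\sqrt n\,\Delta_n+2\Theta$, and $\Theta$ is bounded in $L^2$ uniformly in $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{t-rem}}\label{a-rem}

Constants here may depend on $F$. The quantile function has a continuous positive derivative $q$ on $[0,1]$, and $\int_0^1q\,\dd u=x_+-x_-$. By (D), $F_n$ is almost surely supported on $[x_-,x_+]$. Put $e(u)=F_n(F^{-1}(u))-u$. The integrand in \eqref{rem} changes sign at $F_n^{-1}(p)$, and so
\begin{equation}\label{var}
\Rem(p;F,F_n)=\max_{0\le v\le1}\int_v^p\big(e(u)+u-p\big)q(u)\dd u .
\end{equation}

\emph{Upper bound.} Fix an integer $m$. For $1\le i\le m$, let $I_i$ be the closed $m^{-2}$-neighbourhood of $[(i-1)/m,i/m]$ in $[0,1]$, and put $q_i=\max_{I_i}q$ and $E_i=\sup_{I_i}|e|$. The right-hand side of \eqref{var} is at most the integral of $(|e(u)|-|u-p|)^+q(u)$ over one side of $p$. For $p\in[(i-1)/m,i/m]$, the part inside $I_i$ is at most $q_iE_i^2/2$, while outside $I_i$ the integrand is at most $m^2e^2q$. Hence
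\[
\sup_p\Rem(p;F,F_n)\le\frac12\sum_{i=1}^mq_iE_i^2+m^2\int_0^1e^2q\,\dd u .
\]
The last term has expectation $O(1/n)$. Split $I_i$ into $\lceil\sqrt n\,\rceil$ equal parts. Monotonicity, condition (D) at the left endpoint, and \eqref{rm} give
\[
\|\sqrt n\,E_i\|_2\le|I_i|^{1/2}\,\frac{\log n}{2\pi}+C .
\]
The upper limit in the theorem is thus at most $(8\pi^2)^{-1}\sum_iq_i|I_i|$. The sum tends to $x_+-x_-$ when $m\to\infty$.

\emph{Lower bound.} Use the sample built from \eqref{planted}. Put $\tau=\log n/(2\pi\sqrt n)$ and $v=J/K$. When $\tau<v<1-\tau$, formula \eqref{var} with $p=v+\varepsilon\tau$ gives
\[
\sup_p\Rem(p;F,F_n)\ge\int_0^\tau\big(\varepsilon e(v+\varepsilon t)+t-\tau\big)q(v+\varepsilon t)\dd t .
\]
The grid points $j/K$ adjacent to this range satisfy $|j-J|\le K\tau+1=O(\log n)$. By \eqref{profile} and Lemma~\ref{l-spike}, for $0\le t\le\tau$,
\[
\E\big(\varepsilon e(v+\varepsilon t)\mid\varepsilon,J\big)\ge\tau-\frac C{\sqrt n}\big(\log\log n+|s(J)|\big).
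\]
We have $\E|s(J)|\le1$ by \eqref{height}, the remainder is non-negative, and $q$ is uniformly continuous. Averaging over $\varepsilon$ and $J$ therefore yields
\[
\E\sup_p\Rem(p;F,F_n)\ge\frac{\tau^2}2\Big(\int_0^1q\,\dd u+o(1)\Big)-\frac{C\tau\log\log n}{\sqrt n}
=\big(x_+-x_-+o(1)\big)\frac{\log^2n}{8\pi^2n}.
\]
This completes the proof of Theorem~\ref{t-rem}. \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Benjamini, I., Gurel-Gurevich, O. and Peled, R. (2012). On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261.
\item Bennett, G. (1977). Schur multipliers. \emph{Duke Mathematical Journal} 44, 603--639.
\item Berkes, I., H\"ormann, S. and Schauer, J. (2009). Asymptotic results for the empirical process of stationary sequences. \emph{Stochastic Processes and their Applications} 119, 1298--1324.
\item Billingsley, P. (1968). \emph{Convergence of Probability Measures}. Wiley.
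\item Bradley, R.C. (1989). A stationary, pairwise independent, absolutely regular sequence for which the central limit theorem fails. \emph{Probability Theory and Related Fields} 81, 1--10.
\item Bradley, R.C. and Pruss, A.R. (2009). A strictly stationary, $N$-tuplewise independent counterexample to the central limit theorem. \emph{Stochastic Processes and their Applications} 119, 3300--3318.
\item Cs\"org\H{o}, M., Cs\"org\H{o}, S. and Horv\'ath, L. (1986). \emph{An Asymptotic Theory for Empirical Reliability and Concentration Processes}. Springer.
\item Dedecker, J., Merlev\`ede, F. and Rio, E. (2013). Strong approximation results for the empirical process of stationary sequences. \emph{Annals of Probability} 41, 3658--3696.
\item Dvoretzky, A., Kiefer, J. and Wolfowitz, J. (1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. \emph{Annals of Mathematical Statistics} 27, 642--669.
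\item Etemadi, N. (1981). An elementary proof of the strong law of large numbers. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 55, 119--122.
\item Goldie, C.M. (1977). Convergence theorems for empirical Lorenz curves and their inverses. \emph{Advances in Applied Probability} 9, 765--791.
\item Gray, R.M. and Stockham, T.G. (1993). Dithered quantizers. \emph{IEEE Transactions on Information Theory} 39, 805--812.
\item Gribkova, N.V., Wang, M. and Zitikis, R. (2025). Fundamentals of non-parametric statistical inference for integrated quantiles. arXiv:2501.17722.
\item Janson, S. (1988). Some pairwise independent sequences for which the central limit theorem fails. \emph{Stochastics} 23, 439--448.
\item Kashin, B.S. and Saakyan, A.A. (1989). \emph{Orthogonal Series}. American Mathematical Society.
\item Mathias, R. (1993). The Hadamard operator norm of a circulant and applications. \emph{SIAM Journal on Matrix Analysis and Applications} 14, 1152--1167.
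\item Narayanan, S. (2022). Three-wise independent random walks can be slightly unbounded. \emph{Random Structures and Algorithms} 61, 573--598.
\item Ogryczak, W. and Ruszczy\'nski, A. (2002). Dual stochastic dominance and related mean-risk models. \emph{SIAM Journal on Optimization} 13, 60--78.
\item Paszkiewicz, A. (2010). A complete characterization of coefficients of a.e.\ convergent orthogonal series and majorizing measures. \emph{Inventiones Mathematicae} 180, 55--110.
\item Tandori, K. (1957). \"Uber die orthogonalen Funktionen I. \emph{Acta Scientiarum Mathematicarum (Szeged)} 18, 57--130.
\item Tandori, K. (1964). \"Uber die Konvergenz der Orthogonalreihen II. \emph{Acta Scientiarum Mathematicarum (Szeged)} 25, 219--232.
\item Vervaat, W. (1972). Functional central limit theorems for processes with positive drift and their inverses. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 23, 245--253.
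\end{list}
}

\end{document}
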